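# An exact growth condition on the step sizes for strong convergence of a modified proximal point algorithm with symmetric data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified proximal point algorithm of Uddin, Garodia and Khan in Hilbert spaces. The mappings are odd and nonexpansive, and the objective is even and convex, with $f(0)=0$ and $f(\theta x)\le\theta^qf(x)$ for $0<\theta\le1$. We assume that the relaxation parameters are constant or that the three mappings coincide. Among step sizes $\lambda_n$ with a nonincreasing growth exponent, an integral test identifies exactly those for which convergence is always strong. For $\lambda_n=n^s$ the condition is $s\le q-1$, and for $\lambda_n=n^{q-1}\exp((\log\log n)^r)$ it is $r\le2$. Beyond the threshold, strong convergence fails for a single orthogonal operator and a weighted sum of $q$-th powers.

## 1. Introduction

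The proximal point algorithm of Martinet [14] and Rockafellar [16] converges weakly to a minimizer of a convex function on a Hilbert space, if one exists. Güler [10] showed that the convergence need not be strong. Averaged nonexpansive mappings behave in the same way: see Genel and Lindenstrauss [9], Hundal [11], and the recent construction of Bauschke and Tung [6].

The classical remedy that leaves the algorithm unchanged is symmetry, used by Bruck [8] for gradient flows. Brézis and Lions [7] proved strong convergence of the proximal point algorithm for even functions, with no upper restriction on the step sizes. Baillon, Bruck and Reich [3] proved it for the iterates of an odd averaged mapping. For one linear mapping, Bauschke and Gao [5] and Bartz, Bauschke and Gao [4] have extended this to variable relaxation parameters.

Uddin, Garodia and Khan [18] combine a proximal step with three nonexpansive mappings in a CAT(0) space. In a Hilbert space $X$ their algorithm is

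$$
\begin{aligned}
w_n&=\operatorname*{argmin}_{y\in X}\Big[f(y)+\frac1{2\lambda_n}\|y-x_n\|^2\Big],\\
z_n&=(1-\gamma_n)w_n+\gamma_nT_1w_n,\\
y_n&=(1-\beta_n)z_n+\beta_nT_2z_n,\\
x_{n+1}&=(1-\alpha_n)T_2z_n+\alpha_nT_3y_n,
\end{aligned}\tag{1.1}
$$

where $0<a\le\alpha_n,\beta_n,\gamma_n\le b<1$ and $\inf\lambda_n>0$. They prove $\Delta$-convergence, and obtain strong convergence by adding an error bound, called condition $(\Omega)$, or semi-compactness. Their numerical example has linear mappings and a quadratic objective. Since the proximal iteration and the averaged iteration each converge strongly for such data, one may expect that symmetry can replace the additional hypotheses.

We show that this depends on how fast $\lambda_n$ grows. Let the mappings be odd, and let $f$ be even with $f(0)=0$ and $f(\theta x)\le\theta^qf(x)$ for $0<\theta\le1$. Let $\lambda_n$ be comparable to $\exp\int_0^{\log n}\sigma$, where $\sigma\ge0$ is nonincreasing. For constant relaxation parameters, and also for a single mapping with arbitrary admissible parameters, we prove that (1.1) converges strongly for all such data if and only if

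$$
\int_1^\infty\frac{du}{u+u^2\,(\sigma(u)-q+1)_+}=\infty. \tag{1.2}
$$

Thus, for one linear mapping and a quadratic objective, $\lambda_n=n$ always gives strong convergence, while $\lambda_n=n^{1+\varepsilon}$ does not. We are not aware of an earlier growth threshold for strong convergence of such a scheme.

Several ideas come from earlier work. Comparing the inner products $\langle x_n,x_{n+k}\rangle$ at different times is the standard use of oddness [3, 7]. Turning a vector through successive orthogonal planes in many small steps is the device behind [11] and the products of three projections of Kopecká and Müller [12] and Kopecká and Paszkiewicz [13]. Those linear examples need an irregular order of the operators, whereas the order in (1.1) is fixed. Our mechanism is related to overdamping, in which an oscillator with rapidly growing friction stops short of its equilibrium [1, 15, 17]. Flatness conditions like ours occur in the study of inertial methods [2].

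## 2. Preliminaries

Throughout, $X$ is a real Hilbert space, $f:X\to(-\infty,\infty]$ is proper, convex and lower semi-continuous, and $T_1,T_2,T_3:X\to X$ are nonexpansive. The sequences $\alpha_n,\beta_n,\gamma_n$ lie in $[a,b]\subset(0,1)$. We write $F(T)$ for the fixed point set of $T$ and put

$$
\omega=F(T_1)\cap F(T_2)\cap F(T_3)\cap\operatorname{argmin}f,\qquad \tau_n=1+\alpha_n\beta_n+\gamma_n\in[1,3].
$$

The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The constants, including those in $O(\cdot)$, depend only on $a$, $b$, $\|x_1\|$, and the quantities $q$, $\sigma(0)$, $K$ introduced below.

**Definition 2.1.** Let $1\le q<\infty$. The data $(f,T_1,T_2,T_3)$ are *$q$-symmetric* if $f(0)=0$ and

$$
T_i(-x)=-T_ix,\qquad f(-x)=f(x),\qquad f(\theta x)\le\theta^qf(x)
$$

for all $x\in X$, $0<\theta\le1$ and $i=1,2,3$.

For such data $f\ge0$ and $0\in\omega$. When $q=1$ the last inequality follows from convexity, so every even objective is covered after subtracting a constant. Nonnegative quadratic forms satisfy it with $q=2$. An odd nonexpansive self-mapping $T$ of a closed convex set $C=-C$ is included by passing to $TP_C$.

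**Definition 2.2.** Let $\sigma:[0,\infty)\to[0,\infty)$ be nonincreasing. The sequence $\{\lambda_n\}$ has *growth exponent* $\sigma$ if, for some $K\ge1$ and all $n$,

$$
K^{-1}\Lambda(n)\le\lambda_n\le K\Lambda(n),\qquad\text{where }\ \Lambda(t)=\exp\int_0^{\log t}\sigma(u)\,du .
$$

Given $\sigma$ and $q$, we put

$$
\kappa=(\sigma-q+1)_+,\qquad \mu(t)=\exp\int_0^{\log t}\kappa(u)\,du\quad(t\ge1).
$$

The functions $\Lambda$ and $\mu$ are nondecreasing, and doubling $t$ multiplies each by at most $2^{\sigma(0)}$. Since $\sigma\le q-1+\kappa$,

$$
1\lesssim\frac{\lambda_n}{\lambda_j}\lesssim\Big(\frac nj\Big)^{q-1}\frac{\mu(n)}{\mu(j)}\qquad(j\le n). \tag{2.1}
$$

**Lemma 2.1** ([18, Corollary 3.2]). *If $\omega\ne\emptyset$ and $\inf\lambda_n>0$, then the sequence (1.1) converges weakly to a point of $\omega$.*

**Lemma 2.2.** *Let $T$ be odd and nonexpansive, and let $R=I-T$. Then*

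$$
\|Rx\|^2\le2\langle Rx,x\rangle,\qquad |\langle Rx,y\rangle+\langle Ry,x\rangle|\le\langle Rx,x\rangle+\langle Ry,y\rangle .
$$

*Proof.* The first inequality restates $\|Tx\|\le\|x\|$. The second follows from $\langle Rx\pm Ry,x\pm y\rangle\ge0$, which holds because $R$ is odd and monotone. ∎

**Lemma 2.3.** *Put $\ell_i=(4/3)^i$ and $m_i=1+\ell_i\kappa(\ell_i)$. Then (1.2) holds if and only if $\sum_i1/m_i=\infty$.*

*Proof.* Since $\kappa$ is nonincreasing, $\frac34m_{i+1}\le1+u\kappa(u)\le\frac43m_i$ on $[\ell_i,\ell_{i+1}]$. Integrate the reciprocals against $du/u$. ∎

## 3. Main Results

For a sequence generated by (1.1), we write $R_i=I-T_i$ and

$$
g_n=x_n-w_n\in\lambda_n\partial f(w_n),\qquad D_n=\|x_n\|^2-\|x_{n+1}\|^2,\qquad (P_{n,1},P_{n,2},P_{n,3})=(w_n,z_n,y_n).
$$

Expanding (1.1) gives

$$
x_n-x_{n+1}=g_n+\gamma_nR_1w_n+(1-\alpha_n+\alpha_n\beta_n)R_2z_n+\alpha_nR_3y_n=:g_n+\tau_nG_n. \tag{3.1}
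$$

Thus $G_n$ is a convex combination of the three vectors $R_iP_{n,i}$.

**Lemma 3.1.** *For $q$-symmetric data,*

$$
0\le\lambda_nf(w_n)\le\langle g_n,w_n\rangle\le D_n,\qquad \|g_n\|^2\le D_n,
$$

$$
\|R_iP_{n,i}\|^2\le2\langle R_iP_{n,i},P_{n,i}\rangle\lesssim D_n\qquad(i=1,2,3).
$$

*In particular, $\sum D_n\le\|x_1\|^2$, and the points $x_n,w_n,z_n,y_n,x_{n+1}$ lie within $O(\sqrt{D_n})$ of each other.*

*Proof.* The subgradient inequality at $0$ gives $\lambda_nf(w_n)\le\langle g_n,w_n\rangle$. Dropping the index $n$ and using Lemma 2.2, we have

$$
\begin{aligned}
\|x\|^2-\|w\|^2&=\|g\|^2+2\langle g,w\rangle,\\
\|w\|^2-\|z\|^2&\ge2\gamma(1-\gamma)\langle R_1w,w\rangle,\\
\|z\|^2-\|y\|^2&\ge2\beta(1-\beta)\langle R_2z,z\rangle,\\
\|z\|^2-\|x_{n+1}\|^2&\ge\alpha(\|z\|^2-\|y\|^2)+\alpha(\|y\|^2-\|T_3y\|^2)+\alpha(1-\alpha)\|T_2z-T_3y\|^2 .
\end{aligned}
$$

All terms on the right are nonnegative, and the first, second and fourth left sides add up to $D_n$. This proves everything except the bound for $i=3$. That bound follows from

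$$
R_3y=(1-\beta)R_2z+T_2z-T_3y,\qquad 2\langle R_3y,y\rangle=\|y\|^2-\|T_3y\|^2+\|R_3y\|^2. \qquad∎
$$

The positive result uses the following hypothesis.

**(H)** Either $\alpha_n,\beta_n,\gamma_n$ do not depend on $n$, or $T_1=T_2=T_3$.

Put $t_1=1$ and $t_{n+1}=t_n+\tau_n$. Let $x(t)$, $t\ge1$, be the piecewise affine curve with $x(t_n)=x_n$, and let $x'$ be its right derivative. Set $D(t)=D_n$ on $[t_n,t_{n+1})$, where $n\le t\le4n$. By Lemma 3.1,

$$
\|x(t)\|\le\|x_1\|,\qquad \|x'(t)\|\lesssim\sqrt{D(t)},\qquad \int_1^\infty D\le3\|x_1\|^2 .
$$

**Lemma 3.2.** *Suppose that the data are $q$-symmetric, that (H) holds, and that $\{\lambda_n\}$ has growth exponent $\sigma$. Then, for $1\le s\le t$,*

$$
|\langle x'(s),x(t)\rangle+\langle x(s),x'(t)\rangle|\lesssim\frac{\mu(t)}{\mu(s)}D(s)+\frac tsD(t), \tag{3.2}
$$

$$
|\langle x'(s),x(t)\rangle|\lesssim D(s)+\sqrt{D(t)}. \tag{3.3}
$$

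*Proof.* Let $s\in[t_j,t_{j+1})$ and $t\in[t_n,t_{n+1})$. Then $j\le n$, $-x'(s)=g_j/\tau_j+G_j$ and $-x'(t)=g_n/\tau_n+G_n$.

By (H), the number $\langle G_j,x(t)\rangle+\langle G_n,x(s)\rangle$ is a convex combination of numbers

$$
\langle R_iP_{j,i},x(t)\rangle+\langle R_{i'}P_{n,i'},x(s)\rangle\qquad\text{with }R_i=R_{i'}.
$$

Indeed, for constant parameters we take $i=i'$, and for a single mapping we use the products of the weights in (3.1). Replacing $x(t)$ by $P_{n,i'}$ and $x(s)$ by $P_{j,i}$ causes an error $O(\sqrt{D_jD_n})$. Lemmas 2.2 and 3.1 therefore give

$$
|\langle G_j,x(t)\rangle+\langle G_n,x(s)\rangle|\lesssim D_j+D_n. \tag{3.4}
$$

For $0<\theta\le1$, the subgradient inequality for $g_n$ at the points $\pm\theta w_j$ yields

$$
\theta|\langle g_n,w_j\rangle|\le\lambda_n\theta^qf(w_j)+\langle g_n,w_n\rangle\le\theta^q\frac{\lambda_n}{\lambda_j}D_j+D_n .
$$

We use this with $\theta=j/n$, and again with $\theta=1$ and the indices exchanged. By (2.1) and Lemma 3.1,

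$$
|\langle g_n,x(s)\rangle|\lesssim\frac{\mu(t)}{\mu(s)}D_j+\frac tsD_n,\qquad |\langle g_j,x(t)\rangle|\lesssim D_j+D_n. \tag{3.5}
$$

Now (3.2) follows from (3.4) and (3.5). For (3.3), use (3.4), the second bound in (3.5), and $\|G_n\|+D_n\lesssim\sqrt{D_n}$. ∎

**Theorem 3.1.** *Suppose that the data are $q$-symmetric and that (H) holds. If $\{\lambda_n\}$ has a growth exponent $\sigma$ satisfying (1.2), then for every $x_1\in X$ the sequence (1.1) converges strongly to a point of $\omega$.*

*Proof.* Let $x^*\in\omega$ be the weak limit given by Lemma 2.1, and let $c=\lim\|x_n\|$. Then $x(t)\rightharpoonup x^*$ and $\|x(t)\|\to c$. It suffices to prove that $c=\|x^*\|$.

Put $\rho(k)=\langle x(k),x(2k)\rangle$ for real $k\ge1$. Integrating (3.2) gives, for $k\ge0$ and $1\le s\le t$,

$$
|\langle x(t),x(t+k)\rangle-\langle x(s),x(s+k)\rangle|\lesssim\int_s^t\Big[\frac{\mu(r+k)}{\mu(r)}D(r)+\frac{r+k}rD(r+k)\Big]dr. \tag{3.6}
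$$

Let $E_i$ be the integral of $D$ over $[e^{\ell_i},e^{13\ell_i}]$. These intervals have bounded overlap, so $\sum E_i<\infty$. By Lemma 2.3, $\sum1/m_i=\infty$, and the indices with $m_i>\ell_i^{1/4}$ contribute a finite amount to this sum. Hence there is a sequence of indices $i\to\infty$ along which

$$
m_i\le\ell_i^{1/4},\qquad m_iE_i\to0. \tag{3.7}
$$

We take a large index in this sequence and omit it from the notation. Put

$$
L=\ell/m\ge\ell^{3/4},\qquad Y(u)=x(e^{uL}),\qquad \mathcal E(u)=\int_{e^{uL}}^{e^{(u+3)L}}D .
$$

Note that $Y(m)=x(e^\ell)$ and $L\kappa(\ell)\le1$.

*Step 1. For $e^\ell\le k\le e^{5\ell}$,*

$$
\rho(k)=\|Y(m)\|^2+O(E+e^{-\ell}). \tag{3.8}
$$

Let $B=e^{12\ell}$ and $t\in[B,2B]$. Both ratios in (3.6) are bounded when $r\ge k$, so $\rho(k)=\langle x(t),x(t+k)\rangle+O(E)$. Using (3.6) with lag zero, we also have $\|x(t)\|^2=\|Y(m)\|^2+O(E)$. Finally,

$$
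\frac1B\int_B^{2B}\|x(t+k)-x(t)\|\,dt\lesssim\frac kB\int_B^{3B}\sqrt D\lesssim\frac k{\sqrt B}\le e^{-\ell}.
$$

Averaging over $t$ proves (3.8).

*Step 2. For $m\le u\le v_1\le v_2\le u+2$,*

$$
\int_{v_1}^{v_2}\langle Y(u),Y(v)\rangle\,dv=\int_{v_1}^{v_2}\rho(e^{vL})\,dv+O\big(L^{-1}+\mathcal E(u)\big). \tag{3.9}
$$

Put $s=e^{uL}$, $k_1=e^{v_1L}$ and $k_2=e^{v_2L}$. Then $2k_2\le se^{3L}$, so $\mu(2k_2)/\mu(s)\le e^{3L\kappa(\ell)}\le e^3$. By (3.6) with $t=k$,

$$
\int_{k_1}^{k_2}|\langle x(s),x(s+k)\rangle-\rho(k)|\frac{dk}k\lesssim\int_{k_1}^{k_2}\!\int_s^k\Big[\frac{D(r)}k+\frac{D(r+k)}r\Big]dr\,dk\le4L\,\mathcal E(u).
$$

For the second term we integrated first in $k$.

The function $k^{-1}\mathbf 1_{[k_1,k_2]}(k)$ has total variation at most $2/k_1$. Its translate by $s$ therefore differs from it by at most $2s/k_1\le2$ in $L^1$, and

$$
\int_{k_1}^{k_2}\langle x(s),x(s+k)-x(k)\rangle\frac{dk}k=O(1).
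$$

Substituting $k=e^{vL}$ and dividing by $L$ proves (3.9).

*Step 3. Logarithmic means move little.* Let $\chi(v)=\min(v,2-v)$ on $[0,2]$, and define

$$
Z(u)=\int_0^2\chi(v)Y(u+v)\,dv,\qquad \Phi(u)=\int_0^2\chi(v)^2\rho(e^{(u+v)L})\,dv .
$$

Then $Z'(u)=-\int_0^2\chi'(v)Y(u+v)\,dv$, and $\chi'$ is constant on $(0,1)$ and on $(1,2)$. For $u\ge m$, applying (3.9) to the inner integral gives

$$
\begin{aligned}
\|Z'(u)\|^2&=2\int_0^2\chi'(r)\int_r^2\chi'(v)\langle Y(u+r),Y(u+v)\rangle\,dv\,dr\\
&=\int_0^22\chi(v)\chi'(v)\rho(e^{(u+v)L})\,dv+O\Big(L^{-1}+\int_0^2\mathcal E(u+r)\,dr\Big).
\end{aligned}
$$

The main term equals $-\Phi'(u)$. By (3.8), $\Phi(m)-\Phi(3m)=O(E+e^{-\ell})$. Also $\int_m^{3m+2}\mathcal E\le3E$. Hence, by (3.7),

$$
\|Z(3m)-Z(m)\|^2\le2m\int_m^{3m}\|Z'\|^2\lesssim mE+me^{-\ell}+\frac{m^3}{\ell}\longrightarrow0. \tag{3.10}
$$

*Step 4. Identification of $c$.* Since $Z(m)=\int_0^1\int_r^{r+1}Y(m+v)\,dv\,dr$, estimates (3.8) and (3.9) give $\langle Y(m),Z(m)\rangle\to c^2$. By (3.10), $\langle Y(m),Z(3m)\rangle\to c^2$ as well.

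Fix $s\ge1$. Once $e^\ell\ge s$, integrating (3.3) gives

$$
|\langle Y(m)-x(s),x(t)\rangle|\lesssim\int_s^\infty D+e^\ell\sqrt{D(t)}\qquad(t\ge e^{3\ell}).
$$

The vector $Z(3m)$ is the mean of $x(t)$ with respect to a probability density that is supported in $[e^{3\ell},\infty)$ and bounded by $1/t$. In particular, $Z(3m)\rightharpoonup x^*$. By the Cauchy–Schwarz inequality, $\int_{e^{3\ell}}^\infty\sqrt{D(t)}\,dt/t\lesssim e^{-3\ell/2}$. Thus

$$
|\langle Y(m)-x(s),Z(3m)\rangle|\lesssim\int_s^\infty D+e^{-\ell/2}.
$$

Passing to the limit along (3.7), we get $|c^2-\langle x(s),x^*\rangle|\lesssim\int_s^\infty D$. Letting $s\to\infty$ gives $c^2=\|x^*\|^2$. ∎

Next we show that (1.2) cannot be weakened.

**Theorem 3.2.** *Let $1\le q<\infty$, and let $\{\lambda_n\}$ have a growth exponent $\sigma$ for which the integral in (1.2) is finite. Let $\alpha_n,\beta_n,\gamma_n\in[a,b]$ be arbitrary, and let $\varepsilon\in(0,1)$. Then on $X=\ell^2$ there are an orthogonal operator $T$, a unit vector $x_1$, and a continuous function*

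$$
f(x)=\sum_k|c_k\langle x,\psi_k\rangle|^q,\qquad \{\psi_k\}\text{ orthonormal},\quad c_k>0,\quad\sum_kc_k<\infty,
$$

*with the following property. For $T_1=T_2=T_3=T$ we have $\omega=\{0\}$, and the sequence (1.1) satisfies $x_n\rightharpoonup0$ and $\|x_n\|\ge1-\varepsilon$ for all $n$.*

*Proof.* We construct the data together with test vectors $u_n$, of norm at most about $1$, such that $\langle x_n,u_n\rangle$ stays near $1$. The construction depends on a large integer $i_0$. Implied constants do not depend on $i_0$, and $o(1)$ refers to $i_0\to\infty$. Let $q'\in(1,\infty]$ be the exponent conjugate to $q$.

*Step 1. Time scales.* By Lemma 2.3, $\sum1/m_i<\infty$. Hence $\kappa>0$ everywhere and $\Lambda(t)=t^{q-1}\mu(t)$. Put

$$
r_i=\sum_{j\ge1}2^{-|i-j|}\big(m_{j+1}^{-1}+j^{-2}\big),\qquad p_i=\lfloor1/(2r_i)\rfloor .
$$

Then $\sum r_i<\infty$ and $r_i/2\le r_{i+1}\le2r_i$. For large $i_0$ and $i\ge i_0$, it follows that

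$$
2\le p_i\le\min\{i^2,\ \ell_{i+1}\kappa(\ell_{i+1})\},\qquad p_{i+1}\asymp p_i,\qquad\sum_{i\ge i_0}\frac1{p_i}=o(1).
$$

For each $i\ge i_0$, cut $[\ell_i,\ell_{i+1}]$ into $p_i$ equal intervals. List all these intervals in increasing order as $[\log N_k,\log N_{k+1}]$, $k\ge1$. Let $i(k)$ be the index $i$ from which the $k$-th interval came, let $2L_k$ be its length, and put $M_k=N_ke^{L_k}$. With $i=i(k)$ we have $2L_k=\ell_{i+1}/(4p_i)$, and so

$$
L_k\ge\frac{\ell_i}{6i^2},\qquad 4N_k\le M_k\le\frac{N_{k+1}}4,\qquad \frac{\mu(N_{k+1})}{\mu(N_k)}\ge e^{1/4}. \tag{3.11}
$$

We say that $j$ is *near* $k$ if $j\ge k$ and $i(j)\le i(k)+1$. In that case $L_j\asymp L_k$.

*Step 2. Profiles.* Put $h(t)=\Lambda(t)^{-1/(q-1)}$ if $q>1$, and $h(t)=t^{-2}\Lambda(t)^{-1}$ if $q=1$. In both cases $h$ is nonincreasing, $h(2t)\asymp h(t)$, and $|h'(t)|\lesssim h(t)/t$ almost everywhere.

Let $\zeta_k$ be the continuous function that vanishes outside $(N_k,2M_k)$, equals $1$ on $[2N_k,M_k]$, and is affine on the two remaining intervals. Define

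$$
W_k=\sum_n\tau_n\zeta_k(n+1)h(n+1),\qquad \nu_k(n)=\frac{\zeta_k(n)h(n)}{W_k}.
$$

The properties of $h$ give $W_k\asymp\int_{N_k}^{M_k}h\gtrsim N_kh(N_k)$. The $\nu_k$ have disjoint supports, and

$$
\sum_n\tau_n\nu_k(n+1)=1,\qquad 0\le\nu_k\lesssim N_k^{-1},\qquad|\nu_k(n+1)-\nu_k(n)|\lesssim N_k^{-2}. \tag{3.12}
$$

Put $\Theta_k=W_k^{1/q'}$ if $q>1$, and $\Theta_k=1/\Lambda(N_k)$ if $q=1$. Let $I_j=\{n:N_j<n+1\le N_{j+1}\}$. We claim that $\Theta_k\lesssim L_k$ and that, for $j$ near $k$,

$$
\Big(\sum_n\lambda_n\nu_k(n)^q\Big)^{1/q}\lesssim\Theta_k^{-1},\qquad \big\|(\lambda_n^{-1/q})_{n\in I_j}\big\|_{q'}\lesssim e^{-(j-k)/(4q)}\,\Theta_k. \tag{3.13}
$$

For $q=1$ we have $\Theta_k\le1$ and

$$
\sum_n\lambda_n\nu_k(n)\lesssim W_k^{-1}\sum_{n>N_k}n^{-2}\lesssim\Lambda(N_k).
$$

The second estimate in (3.13) follows from (3.11), since $\Lambda=\mu$.

For $q>1$ we have $\Lambda h^q=h$, so $\sum_n\lambda_n\nu_k(n)^q\lesssim W_k^{1-q}=\Theta_k^{-q}$. The function $th(t)=\mu(t)^{-1/(q-1)}$ is nonincreasing. Therefore

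$$
\sum_{n\in I_j}\lambda_n^{-q'/q}\lesssim\int_{N_j}^{N_{j+1}}h\le2\int_{N_j}^{M_j}h\asymp W_j,
$$

$$
L_j\,\mu(N_{j+1})^{-1/(q-1)}\lesssim W_j\lesssim L_j\,\mu(N_j)^{-1/(q-1)}.
$$

The last line gives $\Theta_k\lesssim L_k$. With (3.11) it also gives $W_j\lesssim e^{-(j-k)/(4(q-1))}W_k$ for $j$ near $k$. This proves the claim.

*Step 3. The data.* Let $\{\varphi_i:i\ge i_0\}\cup\{\psi_k:k\ge1\}$ be an orthonormal basis of $X$. Put $x_1=U_1=\varphi_{i_0}$. If $i(k)=i$, let $\theta_k=\pi/(2p_i)$. Obtain $U_{k+1}$ by rotating $U_k$ through the angle $\theta_k$ in the oriented plane $(\varphi_i,\varphi_{i+1})$ and dividing by $\cos\theta_k$.

The $p_i$ steps with $i(k)=i$ carry a positive multiple of $\varphi_i$ to a positive multiple of $\varphi_{i+1}$. Moreover,

$$
U_{k+1}=U_k+\eta_kv_k,\qquad\|v_k\|=1,\qquad v_k\perp U_k,\qquad\eta_k=\|U_k\|\tan\theta_k,
$$

with $v_k$ in that plane. Since $\sum_k\theta_k^2\asymp\sum_{i\ge i_0}1/p_i=o(1)$, we have

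$$
1\le\|U_k\|\le1+o(1),\qquad\eta_k\asymp1/p_{i(k)},\qquad\delta:=\sum_k\eta_k^2=o(1).
$$

Define

$$
Ax=\sum_k\frac{\langle x,\psi_k\rangle v_k-\langle x,v_k\rangle\psi_k}{N_k},\qquad T=e^A,\qquad c_k=\delta^{1/2-1/q}\,\eta_k^{2/q-1}\,\frac{\Theta_k}{N_k}.
$$

The operator $A$ is skew-adjoint, with $\|A\|\le\sum1/N_k\le1$ for large $i_0$. Hence $T$ is orthogonal. For $i(k)=i$ we have $\eta_k^{2/q-1}\Theta_k/N_k\lesssim i^2\ell_ie^{-\ell_i}$, and there are at most $i^2$ such $k$. Thus $\sum c_k<\infty$. So $f^{1/q}$ is a continuous seminorm, and the data are $q$-symmetric.

Taylor's formula reads

$$
e^{rA}-I-rA=A\Big(\int_0^r(r-s)e^{sA}\,ds\Big)A. \tag{3.14}
$$

With $r=1$ it gives $\|Ax\|\le2\|x-Tx\|$. A point of $\omega$ is therefore orthogonal to every $\psi_k$ and every $v_k$. Since $p_i\ge2$, these vectors span a dense subspace. So $\omega=\{0\}$, and $x_n\rightharpoonup0$ by Lemma 2.1. Lemma 3.1 gives

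$$
\sum_n\lambda_nf(w_n)\le1,\qquad\sum_n\|Aw_n\|^2\lesssim1. \tag{3.15}
$$

*Step 4. Test vectors.* Put

$$
V_1=U_1,\qquad V_{n+1}=V_n+\tau_n\sum_k\eta_k\nu_k(n+1)v_k,\qquad u_n=V_n+\sum_k\eta_kN_k\nu_k(n)\psi_k .
$$

By (3.12), $V_n$ lies on the segment $[U_k,U_{k+1}]$ for $N_k\le n\le N_{k+1}$. Also $V_n=U_k$ for $2M_{k-1}\le n\le N_k$, where $M_0=0$. Hence $u_1=x_1$ and $\sup_n\|u_n\|\le1+o(1)$.

We have

$$
Au_n=\sum_k\big(\eta_k\nu_k(n)v_k-N_k^{-1}\langle V_n,v_k\rangle\psi_k\big).
$$

If $i(k)=i$, then $V_n\perp v_k$ for $n\ge e^{\ell_{i+2}}=e^{16\ell_i/9}$, while $N_k\ge e^{\ell_i}$. It follows that

$$
\sum_n\|Au_n\|^2\lesssim\delta+\sum_{i\ge i_0}i^2e^{-2\ell_i/9}=o(1). \tag{3.16}
$$

By the choice of $V_n$, the vector $\xi_n=u_{n+1}-u_n-\tau_nAu_{n+1}$ equals $\sum_k\xi_{n,k}\psi_k$, where

$$
\xi_{n,k}=\eta_kN_k\big(\nu_k(n+1)-\nu_k(n)\big)+\tau_nN_k^{-1}\langle V_{n+1},v_k\rangle .
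$$

Since the three mappings equal $T$,

$$
x_{n+1}=T\big((1-\alpha_n\beta_n)I+\alpha_n\beta_nT\big)\big((1-\gamma_n)I+\gamma_nT\big)w_n .
$$

The operator on the right is a convex combination of $e^A,e^{2A},e^{3A}$ with mean exponent $\tau_n$. Using (3.14), $A^*=-A$ and $w_n=x_n-g_n$, we obtain

$$
\langle x_{n+1},u_{n+1}\rangle-\langle x_n,u_n\rangle=\langle w_n,\xi_n\rangle-\langle g_n,u_n\rangle+O\big(\|Aw_n\|\,\|Au_{n+1}\|\big). \tag{3.17}
$$

*Step 5. Summing the errors.* By (3.15) and (3.16), the absolute values of the last terms in (3.17) have sum $o(1)$.

Since $f^{1/q}$ is a seminorm and $g_n\in\lambda_n\partial f(w_n)$, we have

$$
|\langle g_n,u_n\rangle|\le q\lambda_nf(w_n)^{1-1/q}f(u_n)^{1/q},
$$

with $0^0=1$. Hölder's inequality, (3.15) and (3.13) give

$$
\sum_n|\langle g_n,u_n\rangle|\le q\Big(\sum_n\lambda_nf(u_n)\Big)^{1/q}\lesssim\Big(\sum_k\big(c_k\eta_kN_k/\Theta_k\big)^q\Big)^{1/q}=\delta^{1/2}.
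$$

It remains to bound $\sum_{n,k}|\langle w_n,\psi_k\rangle\,\xi_{n,k}|$. First consider the pairs with $n+1\le N_k$. For these, $\nu_k(n)=\nu_k(n+1)=0$. Since $v_k\perp U_k$, we have $\xi_{n,k}=0$ unless $n+1<2M_{k-1}$. By (3.11) and $\|w_n\|\le1$, their contribution is at most a constant times

$$
\sum_{k\ge2}\frac{M_{k-1}}{N_k}=\sum_{k\ge1}e^{-L_k}\le\sum_{i\ge i_0}i^2e^{-\ell_i/(6i^2)}=o(1).
$$

For every other pair, $n\in I_j$ for some $j\ge k$. If $j$ is not near $k$, then $V_{n+1}\perp v_k$ and $\xi_{n,k}=0$. If $j$ is near $k$, then

$$
|\langle V_{n+1},v_k\rangle|\le\|V_{n+1}-U_k\|\le\eta_k+\dots+\eta_j\lesssim(j-k+1)\eta_k .
$$

With (3.12), this gives $|\xi_{n,k}|\lesssim(j-k+1)\eta_k/N_k$. The second estimate in (3.13) now yields

$$
\big\|(\lambda_n^{-1/q}\xi_{n,k})_{n+1>N_k}\big\|_{q'}\lesssim\frac{\eta_k\Theta_k}{N_k}\sum_{j\ge k}(j-k+1)e^{-(j-k)/(4q)}\lesssim\frac{\eta_k\Theta_k}{N_k}.
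$$

By (3.15), the array $\lambda_n^{1/q}c_k\langle w_n,\psi_k\rangle$ has $\ell^q$ norm at most $1$. By Hölder's inequality in $(n,k)$, these pairs therefore contribute at most a constant times

$$
\Big\|\Big(\frac{\eta_k\Theta_k}{N_kc_k}\Big)_k\Big\|_{q'}=\delta^{1/q-1/2}\big\|(\eta_k^{2/q'})_k\big\|_{q'}=\delta^{1/2}.
$$

This includes $q=1$, where $2/q'=0$.

Summing (3.17) gives $\langle x_n,u_n\rangle\ge1-o(1)$, uniformly in $n$. Since $\|u_n\|\le1+o(1)$, we have $\inf_n\|x_n\|\ge1-\varepsilon$ when $i_0$ is large. ∎

The two theorems together give the characterization.

**Corollary 3.1.** *Fix $1\le q<\infty$, sequences $\alpha_n,\beta_n,\gamma_n\in[a,b]$, and step sizes with growth exponent $\sigma$. The following are equivalent.*

1. *Condition (1.2) holds.*
2. *In every real Hilbert space, (1.1) converges strongly from every starting point for all $q$-symmetric data satisfying (H).*
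3. *In $\ell^2$, (1.1) converges strongly from every starting point whenever $T_1=T_2=T_3$ is orthogonal and $f$ is the $q$-th power of a continuous seminorm.*

## 4. Examples

For $\lambda_n=n^s$ with $s\ge0$, we take $\sigma\equiv s$. Then (1.2) holds exactly when $s\le q-1$. The choice $\sigma\equiv0$ covers every sequence that is bounded above and bounded away from zero.

Let $r>0$ and $\lambda_n=n^{q-1}\exp((\log\log n)^r)$ for $n\ge3$. We take $\sigma(u)=q-1+r(\log u)^{r-1}/u$ for large $u$, extended by a constant to smaller $u$. The integrand in (1.2) is eventually

$$
\frac1{u\,\big(1+r(\log u)^{r-1}\big)},
$$

so (1.2) holds exactly when $r\le2$.

The table records whether strong convergence is guaranteed for odd mappings under (H). Each "no" is realized by a single orthogonal operator. For $q=1$ the objective in the counterexample is a weighted $\ell^1$ seminorm, so the proximal step is soft thresholding.

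| $\lambda_n$ for large $n$ | all even $f$ ($q=1$) | quadratic forms $f$ ($q=2$) |
|---|---|---|
| $(\log n)^r$, $r\ge0$ | yes | yes |
| $\exp((\log\log n)^2)$ | yes | yes |
| $\exp((\log\log n)^r)$, $r>2$ | no | yes |
| $n^s$, $0<s\le1$ | no | yes |
| $n\exp((\log\log n)^2)$ | no | yes |
| $n\exp((\log\log n)^r)$, $r>2$ | no | no |
| $n^s$, $s>1$ | no | no |

## 5. Conclusion

Condition $(\Omega)$ and semi-compactness in [18, Theorems 3.3 and 3.4] cannot be replaced by symmetry, even for one orthogonal operator, a continuous quadratic objective and constant relaxation parameters. In Hilbert spaces, under (H) and for step sizes as in Definition 2.2, the replacement is possible exactly when (1.2) holds. The failure is caused by the growth of the step sizes: by Theorem 3.1, the very same data give strong convergence when $\lambda_n$ is constant. We have not treated step sizes outside Definition 2.2, or three distinct mappings with varying relaxation parameters.
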